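\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
A least-squares proof of the error bound for soft projections
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Soft projectors estimate the projector onto the behavior of a linear system from noisy trajectories.
Sasfi, Eising, and D\"orfler bounded their error for a positive definite weight and a wide data matrix whose noise-free part spans the behavior.
We give a simpler proof of this theorem, under the same assumptions and with the same constants.
The quadratic form of the error is the difference between the optimal costs of two least-squares problems.
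We bound this difference by trying the solution of each problem in the other, so the matrix inversion lemma and the perturbation of inverses are no longer needed.
The argument also sharpens the bound: when the regularization weight is tuned to the signal and noise levels, the error is at most linear in the noise-to-signal ratio.
\end{abstract}

\section{Introduction}
Direct data-driven control uses recorded trajectories in place of a parametric model.
For a linear time-invariant system, the trajectories of a given length form a subspace, called the behavior, and sufficiently rich exact data span it~\cite{willems}.
Noise destroys this property, so schemes such as data-enabled predictive control (DeePC)~\cite{coulson} are regularized.
Sasfi, Eising, and D\"orfler~\cite{sasfi} observed that unconstrained DeePC with a quadratic regularizer replaces the projector onto the behavior by a \textit{soft projector}.
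Their main result~\cite[Theorem~1]{sasfi} bounds the distance between the two by a noise term plus a bias term, neither of which involves the system order.

Soft projectors have also been used in array processing~\cite{wax} and for approximate principal component projection~\cite{frostig}.
Castelli~\cite{castelli} gives high-probability error bounds for them when the noise is Gaussian and the noise-free matrix has full column rank, which does not cover the setting of~\cite{sasfi}.
The only proof of~\cite[Theorem~1]{sasfi} known to us is the original one.
It introduces a second soft projector, built from the noise-free data, rewrites both by the matrix inversion lemma, and estimates the resulting inverses.

We compare optimal costs instead.
The true and the soft projector each solve a least-squares problem, and the solution of either problem supplies a candidate for the other.
This gives two scalar inequalities, from which the theorem follows in a sharper form.
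The individual steps have well-known precedents.
Evaluating a regularized cost at a noise-free solution is classical in Tikhonov regularization~\cite{tikhonov}, and least-norm candidates are used in the stability analysis of data-driven predictive control~\cite{berberich}.
The residual estimate in the opposite direction is the one behind robust least squares~\cite{elghaoui} and robust DeePC~\cite{huang}.
Our contribution is to show that these two comparisons suffice for the bound of~\cite{sasfi}.

Section~\ref{sec:prelim} sets up the two least-squares problems.
Section~\ref{sec:soft} states the bound and compares our argument with the original one, and Section~\ref{sec:conclusion} concludes.
The Appendix proves the theorem.

\section{Preliminaries} \label{sec:prelim}
\subsection{Behaviors and noisy data}
We keep the notation of~\cite{sasfi}.
The behavior $\mathcal{B}_L\subseteq\mathbb{R}^{qL}$ is a subspace of dimension $d\geq1$, with an orthonormal basis $B\in\mathbb{R}^{qL\times d}$, so that $B^\top B=I$.
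The data matrix is
\begin{align*}
    H=BS+E\in\mathbb{R}^{qL\times D},\qquad D\geq qL,
\end{align*}
where $BS$ is the noise-free part and $E$ is arbitrary.
The condition on $D$ covers the standing assumption $D\gg qL$ of~\cite{sasfi}.

Throughout, $W$ is a symmetric positive definite weight, $\|z\|_W^2=z^\top Wz$, and $\|\cdot\|$ is the Euclidean or spectral norm.
We write $\kappa(W)=\|W\|\|W^{-1}\|$.
The $d$-th largest and the smallest singular value are denoted by $\sigma_d$ and $\sigma_{\min}$.

\subsection{Projections and optimal costs}
For $\delta>0$, the weighted true and soft projectors are
\begin{align*}
    P_B^W&=B(B^\top WB)^{-1}B^\top,\\
    \tilde{P}_H^W&=H(H^\top WH+\delta I)^{-1}H^\top.
\end{align*}
Given a target trajectory $z\in\mathbb{R}^{qL}$, consider
\begin{align}
    V_0(z)&=\min_{w\in\mathcal{B}_L}\|z-w\|_W^2, \label{eq:true}\\
    V(z)&=\min_{g\in\mathbb{R}^D}\|z-Hg\|_W^2+\delta\|g\|^2. \label{eq:deepc}
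\end{align}
These are the optimal costs of unconstrained predictive control with the exact behavior and of unconstrained regularized DeePC.
Their difference controls the projector error.

\begin{lemma} \label{lemma:cost}
For every $\delta>0$,
\begin{align*}
    \|\tilde{P}_H^W-P_B^W\|\leq\|W^{-1}\|\max_{\|z\|_W=1}|V(z)-V_0(z)|.
\end{align*}
\end{lemma}
\begin{proof}
Let $x$ be a unit vector and $z=W^{-1}x$, so that $\|z\|_W^2\leq\|W^{-1}\|$.
Completing the square in~\eqref{eq:true} and~\eqref{eq:deepc} gives $V_0(z)=\|z\|_W^2-x^\top P_B^Wx$ and $V(z)=\|z\|_W^2-x^\top\tilde{P}_H^Wx$.
Subtract and maximize the absolute value over $x$.
The claim follows because the projectors are symmetric and the costs are quadratic forms in $z$.
\end{proof}

\section{Soft projections} \label{sec:soft}
\subsection{Approximation error bounds}
We describe the signal, the noise, and the measured data by
\begin{gather*}
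    s=\sigma_d(W^{1/2}BS),\qquad \varepsilon=\|W^{1/2}E\|,\\
    h=\sigma_{\min}(W^{1/2}H).
\end{gather*}
The value $h=0$ is allowed.

\begin{thm} \label{thm:bound}
In the setting of Section~\ref{sec:prelim}, let $\delta>0$ and let $S$ have full row rank. Then
\begin{align*}
    \|\tilde{P}_H^W-P_B^W\|\leq\|W^{-1}\|\,\rho(\delta)\leq\gamma(\delta),
\end{align*}
where
\begin{align*}
    \rho(\delta)&=\max\left\{\frac{\varepsilon^2}{h^2+\delta},\ \frac{\delta+2s\varepsilon+\varepsilon^2}{\max\{s,h\}^2+\delta}\right\},\\
    \gamma(\delta)&=\kappa(W)\frac{2\|S\|\|E\|+\|E\|^2}{\sigma_{\min}^2(W^{1/2}H)+\delta}\\
    &\quad+\frac{\delta\|W^{-1}\|}{\sigma_{\min}(B^\top WBSS^\top)+\delta}.
\end{align*}
\end{thm}

The bound by $\gamma(\delta)$ is~\cite[Theorem~1]{sasfi}.
The two entries of $\rho(\delta)$ correspond to the two comparisons made in the Appendix.
The first limits how far DeePC can undercut the true cost: moving a distance $\varepsilon\|g\|$ away from the behavior is the most that a coefficient vector $g$ can achieve, and it incurs the penalty $\delta\|g\|^2$.
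The second limits how far DeePC can exceed the true cost, since it can imitate a shrunken copy of the true solution.

Balancing the two effects suggests a choice of $\delta$.
\begin{cor} \label{cor:rate}
Under the assumptions of Theorem~\ref{thm:bound}, if $E\neq0$ and $\delta=s\varepsilon$, then
\begin{align*}
    \|\tilde{P}_H^W-P_B^W\|\leq3\|W^{-1}\|\,\varepsilon/s.
\end{align*}
\end{cor}
\begin{proof}
The entries of $\rho(s\varepsilon)$ are at most $\varepsilon/s$ and $(3s\varepsilon+\varepsilon^2)/(s^2+s\varepsilon)\leq3\varepsilon/s$, respectively.
\end{proof}

\subsection{Comparison with the original proof}
The proof in~\cite{sasfi} is not long, but it is a chain of matrix computations.
It splits the error at the auxiliary projector $\tilde{P}_{BS}^W$ and applies the matrix inversion lemma in dimensions $d$ and $qL$.
It then bounds the inverse of a generally nonsymmetric matrix for the bias, and combines the resolvent identity with an estimate of $HH^\top-BSS^\top B^\top$ for the noise.
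None of these steps occurs here.
After Lemma~\ref{lemma:cost}, the estimates are made on vectors, by the triangle inequality, the Cauchy--Schwarz inequality, and Pythagoras' theorem.

Corollary~\ref{cor:rate} cannot be recovered from $\gamma$.
Indeed, let $W=I$, $d<qL$, and $0<\varepsilon\leq s$, and put $\theta=\sqrt{\varepsilon/s}$.
Then $h\leq\varepsilon$, because $H^\top v=E^\top v$ for $v\perp\mathcal{B}_L$.
If $\delta\geq\theta s^2$, the second term of $\gamma(\delta)$ is at least $\theta/2$.
Otherwise, the first term is at least $2s\varepsilon/(2\theta s^2)=\theta$.
In this case, therefore, $\gamma(\delta)\geq\frac12\sqrt{\varepsilon/s}$ for every $\delta>0$, whereas $\rho(s\varepsilon)\leq3\varepsilon/s$.

\begin{rmk}
The bias estimate in~\cite{sasfi} uses $\sigma_{\min}(K+\delta I)=\sigma_{\min}(K)+\delta$ for $K=B^\top WBSS^\top$.
This can fail when $K$ is not symmetric.
For $B^\top WB=\mathrm{diag}(1,2)$, $SS^\top=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, and $\delta=1$, the left side is $(\sqrt{37}-3)/2\approx1.54$ and the right side is $(\sqrt{17}-1)/2\approx1.56$.
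The step can be repaired by symmetrizing $K$, and the statement of the theorem is unaffected.
Our proof does not need it.
\end{rmk}

\section{Conclusion} \label{sec:conclusion}
We proved the error bound of~\cite{sasfi} by comparing the optimal costs of two least-squares problems.
Under the same assumptions, the comparison gives a sharper bound, which is linear in the noise-to-signal ratio for $\delta=s\varepsilon$.
This choice requires the signal and noise levels.
Selecting $\delta$ from the data alone, and extending the comparison to constrained problems, are natural next questions.

\section*{Appendix}
\begin{proof}[Theorem~\ref{thm:bound}]
Fix $z$ with $\|z\|_W=1$, and write $V=V(z)$ and $V_0=V_0(z)$.

First, let $g$ solve~\eqref{eq:deepc}.
Then $BSg=Hg-Eg$ is feasible in~\eqref{eq:true}, so the triangle and Cauchy--Schwarz inequalities give
\begin{align} \label{eq:lower}
    V_0\leq\big(\|z-Hg\|_W+\varepsilon\|g\|\big)^2\leq(1+\varepsilon^2/\delta)\,V.
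\end{align}

Conversely, let $w$ solve~\eqref{eq:true}, and put $\beta=\delta/(s^2+\delta)$.
Now take for $g$ the least-norm solution of $BSg=(1-\beta)w$.
By Pythagoras' theorem, $V_0+\|w\|_W^2=1$ and $\|z-BSg\|_W^2=V_0+\beta^2\|w\|_W^2\leq1$.
By the definition of $s$, we have $\|g\|\leq(1-\beta)/s=s/(s^2+\delta)$, and hence $\beta^2+\delta\|g\|^2\leq\beta$.
Trying $g$ in~\eqref{eq:deepc} gives
\begin{align}
    V&\leq\big(\|z-BSg\|_W+\varepsilon\|g\|\big)^2+\delta\|g\|^2 \nonumber\\
    &\leq V_0+\beta+2\varepsilon\|g\|+\varepsilon^2\|g\|^2 \nonumber\\
    &\leq V_0+\frac{\delta+2s\varepsilon+\varepsilon^2}{s^2+\delta}. \label{eq:upper}
\end{align}

As a special case, $V\leq\delta/(h^2+\delta)$.
For $h>0$ this is~\eqref{eq:upper} for the decomposition $H=I\cdot H+0$, in which $(V_0,s,\varepsilon)$ becomes $(0,h,0)$; for $h=0$, try $g=0$.
Combining this with~\eqref{eq:lower} and~\eqref{eq:upper} yields
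\begin{align*}
    -\frac{\varepsilon^2}{h^2+\delta}\leq V-V_0\leq\frac{\delta+2s\varepsilon+\varepsilon^2}{\max\{s,h\}^2+\delta},
\end{align*}
and Lemma~\ref{lemma:cost} proves the first inequality of the theorem.

For the second, note that
\begin{align*}
    \rho(\delta)\leq\frac{2s\varepsilon+\varepsilon^2}{h^2+\delta}+\frac{\delta}{s^2+\delta}.
\end{align*}
In the first term, use $s\leq\|W\|^{1/2}\|S\|$ and $\varepsilon\leq\|W\|^{1/2}\|E\|$.
In the second, use $s^2\geq\sigma_{\min}(B^\top WBSS^\top)$, which holds because $s^2$ is a nonzero eigenvalue of $S^\top(B^\top WBS)$, and hence of $(B^\top WBS)S^\top$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. 18th European Control Conference}, pp.~307--312, 2019.

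\bibitem{sasfi}
A.~Sasfi, J.~Eising, and F.~D\"orfler, ``Soft projections for robust data-driven control,'' arXiv:2604.00900, 2026.

\bibitem{wax}
M.~Wax and A.~Adler, ``Detection of the number of signals by signal subspace matching,'' \emph{IEEE Trans. Signal Processing}, vol.~69, pp.~973--985, 2021.

\bibitem{frostig}
R.~Frostig, C.~Musco, C.~Musco, and A.~Sidford, ``Principal component projection without principal component analysis,'' arXiv:1602.06872, 2016.

\bibitem{castelli}
L.~Castelli, ``Estimation of projection operators with Gaussian noise,'' arXiv:2603.26850, 2026.

\bibitem{tikhonov}
A.~N. Tikhonov and V.~Y. Arsenin, \emph{Solutions of Ill-Posed Problems}. Winston, 1977.

\bibitem{berberich}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Automatic Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

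\bibitem{elghaoui}
L.~El~Ghaoui and H.~Lebret, ``Robust solutions to least-squares problems with uncertain data,'' \emph{SIAM J. Matrix Analysis and Applications}, vol.~18, no.~4, pp.~1035--1064, 1997.

\bibitem{huang}
L.~Huang, J.~Zhen, J.~Lygeros, and F.~D\"orfler, ``Robust data-enabled predictive control: Tractable formulations and performance guarantees,'' arXiv:2105.07199, 2021.

\end{thebibliography}
\end{document}
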